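# The exact Sobolev range of convergence of a descent and regularization method for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Panicucci, Pappalardo and Passacantando solve a monotone variational inequality by an Armijo descent on the gap functions of its Tikhonov–Browder regularizations. They prove convergence for solvable problems with locally Lipschitz data. We determine the Sobolev spaces in which their algorithm, left unchanged, still converges. Let $n\ge2$, $1\le p<\infty$ and $s>0$. Convergence holds for all solvable problems in $\mathbb R^n$ whose monotone operator and strongly monotone regularizing map are continuous and of class $W^{s,p}_{\rm loc}$ on an open convex neighbourhood of the feasible set if and only if $(3s-1)p\ge 3n-1$. This range includes operators that are Hölder continuous on no open set. We also consider linearly regularized equations in $\ell^2$ with $\nu$-Hölder operators, $1/3<\nu<1$. There, the worst-case number of steps needed to solve one regularized problem with tolerance $\delta$ has order $\delta^{-(1-\nu)/\min\{\nu,3\nu-1\}}$, up to a logarithmic factor when $\nu=1/2$.

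## 1 Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F$ be a map from a neighbourhood of $X$ into $H$. We consider the variational inequality (VI) of finding $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X. \tag{P}$$
Fukushima [6] recast (P) as the minimization of a regularized gap function. He showed that one projection gives a descent direction when $F$ is smooth and strongly monotone. Konnov [8] and Ng and Tan [10] treated locally Lipschitz, strongly monotone operators. Panicucci, Pappalardo and Passacantando removed strong monotonicity, first on bounded sets [11] and then on arbitrary closed convex subsets of $\mathbb R^n$ [12, Theorem 2], by coupling Konnov's method with the Tikhonov–Browder regularization [4]. These works, like the recent studies of gap function descent [2, 9], require at least local Lipschitz continuity. Extragradient methods can handle merely continuous monotone operators (see [13] and its references), but their analysis does not show whether the line search on the gap function terminates.

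Here we keep the algorithm of [12] and strengthen its convergence theorem. Section 2 proves strong convergence in Hilbert spaces under a condition that restricts the variation of the operator only across lines, and only in an integral sense. In $\mathbb R^n$, $n\ge2$, this allows the class $W^{1,\infty}_{\rm loc}$ of [12] to be replaced by the continuous maps in $W^{s,p}_{\rm loc}$, $1\le p<\infty$, whenever
$$(3s-1)\,p\ \ge\ 3n-1. \tag{1}$$
Examples are $W^{1,(3n-1)/2}_{\rm loc}$ and $W^{n,1}_{\rm loc}$. Section 3 shows that (1) is necessary, whatever the parameters of the algorithm. It also gives upper and lower bounds with the same exponent for the number of inner iterations on unconstrained Hölder problems. All these results concern this particular algorithm; we do not claim that it is faster than extragradient methods.

Throughout, $G$ is a bounded, self-adjoint, positive definite operator with bounded inverse. We write $\|x\|_G^2=\langle x,Gx\rangle$, and $\Pi_{X,G}$ is the projection onto $X$ in this norm. A map $B$ is *strongly monotone* with constant $\tau>0$ if $\langle B(x)-B(y),x-y\rangle\ge\tau\|x-y\|^2$ on its domain, and *monotone* if this holds with $\tau=0$. For noninteger $s$, $W^{s,p}$ is the Sobolev–Slobodeckij space.

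We call a map $B$ on an open set $Y$ *transversally regular* if, for all $x\in Y$, $d\ne0$ and $\eta>0$, there are $r>0$ and a nonnegative $L\in L^1(0,r)$ such that
$$\|B(x+\sigma d+w)-B(x+\sigma d)\|\le L(\sigma)\|w\|+\eta\|w\|^{1/3} \tag{2}$$
for almost every $\sigma\in(0,r)$ and all $w\perp d$ with $\|w\|\le r$. These maps form a vector space containing the locally Lipschitz maps.

A *ridge map* is a finite, possibly empty, sum $R(x)=\sum_j h_j(\langle c_j,x\rangle)c_j$, where $c_j\in H$ and each $h_j:\mathbb R\to\mathbb R$ is continuous and nondecreasing.

Our assumptions on $X$, $F$ and the regularizing map $M$ are as follows.

**(A1)** $X$ is nonempty, closed and convex, and lies in an open convex set $Y\subseteq H$.

**(A2)** $F,M:Y\to H$ are continuous, $F$ is monotone, and $M$ is strongly monotone with constant $\tau$.

**(A3)** Each of $F$ and $M$ is the sum of a ridge map and a continuous, monotone, transversally regular map.

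## 2 The combined method without Lipschitz continuity

For $\varepsilon>0$ put $F_\varepsilon=F+\varepsilon M$. We use two classical facts [7, Chapter III] on VIs with a continuous monotone operator over a nonempty closed convex set. If the operator is strongly monotone, there is exactly one solution. Moreover, by Minty's lemma, $u\in X$ solves (P) if and only if $\langle F(x),x-u\rangle\ge0$ for all $x\in X$.

Thus, under (A1)–(A2), there is a unique $x_\varepsilon\in X$ with
$$\langle F_\varepsilon(x_\varepsilon),x-x_\varepsilon\rangle\ge0\qquad\forall x\in X.$$
The solution set $S$ of (P) is closed and convex. If it is nonempty, there is a unique $x^*\in S$ with
$$\langle M(x^*),x-x^*\rangle\ge0\qquad\forall x\in S. \tag{3}$$

The gap function of [6] for the regularized problem is
$$\varphi_\varepsilon(x)=\max_{y\in X}\Big[\langle F_\varepsilon(x),x-y\rangle-\frac\varepsilon2\|x-y\|_G^2\Big]. \tag{4}$$
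The maximizer is $y_\varepsilon(x)=\Pi_{X,G}(x-(\varepsilon G)^{-1}F_\varepsilon(x))$, and we set $d_\varepsilon(x)=y_\varepsilon(x)-x$. Both $\varphi_\varepsilon$ and $d_\varepsilon$ are continuous.

Part (i) of the next result is the error bound of [12, Proposition 1] with a simplified constant. Part (ii) is a finite-difference form of Fukushima's descent estimate.

**Proposition 1.** *Assume (A1)–(A2), and let $x\in X$ and $d=d_\varepsilon(x)$.*

*(i) $\varphi_\varepsilon(x)\ge\varepsilon C_0\|x-x_\varepsilon\|^2$, where $C_0=\frac\tau2\min\{1,\tau/\|G\|\}$.*

*(ii) If $t\in[0,1]$ and $\Delta=F_\varepsilon(x+td)-F_\varepsilon(x)$, then*
$$\varphi_\varepsilon(x+td)-\varphi_\varepsilon(x)\le-\langle\Delta,d\rangle+\frac1{2\varepsilon}\langle\Delta,G^{-1}\Delta\rangle .$$

*(iii) $F_\varepsilon$ is bounded on every sublevel set of $\varphi_\varepsilon$ in $X$.*

*Proof.* (i) Take $y=x+\lambda(x_\varepsilon-x)$ in (4), with $\lambda=\min\{1,\tau/\|G\|\}$, and use $\langle F_\varepsilon(x),x-x_\varepsilon\rangle\ge\varepsilon\tau\|x-x_\varepsilon\|^2$.

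(ii) Put $y=x+d$ and $\pi=F_\varepsilon(x)+\varepsilon Gd$. Optimality of $y$ gives $\langle\pi,y-z\rangle\le0$ for all $z\in X$. Hence $v=(y-z)+t(y-x)$ satisfies $\langle\pi,v\rangle\le0$. Since $x+td-z=v-d$, the expression maximized in $\varphi_\varepsilon(x+td)$ takes at $z$ the value
$$\varphi_\varepsilon(x)+\langle\pi,v\rangle-\langle\Delta,d\rangle+\langle\Delta,v\rangle-\frac\varepsilon2\|v\|_G^2 .$$
Drop $\langle\pi,v\rangle$ and maximize over $v\in H$.

(iii) Fix $u\in X$ and a closed ball in $Y$, with centre $u$ and radius $r$, on which $\|F_\varepsilon\|\le K$. For $\|e\|\le1$, monotonicity gives $\langle F_\varepsilon(x),u+re-x\rangle\le K(r+\|x-u\|)$. Together with (4), this yields
$$r\|F_\varepsilon(x)\|\le\varphi_\varepsilon(x)+\frac\varepsilon2\|x-u\|_G^2+K(r+\|x-u\|).$$
The sublevel sets are bounded by (i). ∎

By (ii), we need a step for which $\|\Delta\|^2$ is small compared with $\langle\Delta,d\rangle$. In the next two lemmas, $B:Y\to H$ is continuous and monotone, $x\in Y$, $d\neq0$, and
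$$\Delta(t)=B(x+td)-B(x),\qquad a(t)=\langle\Delta(t),d\rangle\qquad(t\ge0).$$
The function $a$ is nonnegative and nondecreasing. The first lemma is the computation behind the transportation formula of [5], for two points.

**Lemma 2.** *If $0<\sigma<u$ and the points $x+ud$ and $z=x+\sigma d+w$ lie in $Y$, then*
$$\Big\langle\frac\sigma u\Delta(u)-\Delta(\sigma),w\Big\rangle\le\sigma a(u)+\|B(z)-B(x+\sigma d)\|\,\|w\| .$$

*Proof.* Put $b=B(z)-B(x)$. Monotonicity gives
$$\langle b,\sigma d+w\rangle\ge0,\qquad\langle b-\Delta(u),(\sigma-u)d+w\rangle\ge0 .$$
Add these inequalities with weights $1-\sigma/u$ and $\sigma/u$. The terms in $\langle b,d\rangle$ cancel, leaving $\langle\frac\sigma u\Delta(u)-b,w\rangle\le\sigma(1-\frac\sigma u)a(u)$. Finally, $b-\Delta(\sigma)=B(z)-B(x+\sigma d)$. ∎

Condition (2) may give no information at the countably many trial points of a line search. We therefore compare two consecutive trial points with a third point, chosen where $L$ is small.

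**Lemma 3.** *If $B$ is also transversally regular and $\gamma\in(0,1)$, then*
$$\liminf_{m\to\infty}\frac{\|\Delta(\gamma^m)\|^2}{a(\gamma^m)+\gamma^m}=0 .$$

*Proof.* Let $P$ be the orthogonal projector onto $d^\perp$, and put $D(t)=\|P\Delta(t)\|$. We have $\|\Delta(t)\|^2=D(t)^2+a(t)^2/\|d\|^2$, and $a(t)\to0$ as $t\to0$. So if the claim fails, there is $c>0$ with
$$D(t)^2\ge c\,(a(t)+t) \tag{5}$$
for all small $t$ of the form $\gamma^m$.

Fix $\eta>0$, take $r$ and $L$ from (2), and put $\ell(t)=\int_0^tL$. For small $t$, choose $\sigma\in(\gamma t/2,\gamma t)$ at which (2) holds and $L(\sigma)\le2\ell(t)/(\gamma t)$. Let $0<h\le r$. Applying Lemma 2 to all $w\perp d$ of norm $h$ gives
$$\Big\|P\Big(\frac{\Delta(u)}u-\frac{\Delta(\sigma)}\sigma\Big)\Big\|\le\frac{a(t)}h+\frac{L(\sigma)h+\eta h^{1/3}}\sigma\qquad\text{for }u\in\{\gamma t,t\}.$$
Combine these two estimates and multiply by $\gamma t\le2\sigma$:
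$$D(\gamma t)\le\gamma D(t)+\frac{2t\,a(t)}h+\frac{8\ell(t)h}{\gamma t}+4\eta h^{1/3}.$$
Take $h=KtD(t)$ with a constant $K$, so that $0<h\le r$ for small $t=\gamma^m$. By (5),
$$D(\gamma t)\le\Big[\gamma+\frac2{cK}+\frac{8K\ell(t)}\gamma+4\eta\Big(\frac Kc\Big)^{1/3}\Big]D(t).$$

Fix $\theta\in(\gamma,\sqrt\gamma)$. Choose first $K$ large and then $\eta$ small. Since $\ell(t)\to0$, the bracket is at most $\theta$ for all small $t$. Hence $D(\gamma^m)^2=O(\theta^{2m})=o(\gamma^m)$, contradicting (5). ∎

**Proposition 4.** *Assume (A1)–(A3). Let $\gamma\in(0,1)$, $0<\beta<\tau\varepsilon$, $x\in X$ and $d=d_\varepsilon(x)\ne0$. Then there is an integer $m\ge0$ with*
$$\varphi_\varepsilon(x+\gamma^md)-\varphi_\varepsilon(x)<-\beta\gamma^m\|d\|^2 .$$

*Proof.* Write $F_\varepsilon=B+R$, with $B$ as in Lemma 3 and $R$ a ridge map. Let $\Delta=\Delta_B+\Delta_R$ be the corresponding increments from $x$ to $x+td$.

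Let $\xi_j$ be the increment of $h_j(\langle c_j,\cdot\rangle)$. Then $\langle\Delta_R,d\rangle=\sum_j|\xi_j|\,|\langle c_j,d\rangle|$, and $\xi_j=0$ whenever $\langle c_j,d\rangle=0$. Thus $\|\Delta_R\|\le C\langle\Delta_R,d\rangle$ with $C$ independent of $t$. Also $\Delta_R\to0$ as $t\to0$.

Along the sequence $t=\gamma^m\to0$ supplied by Lemma 3, it follows that
$$\|\Delta\|^2\le2\|\Delta_B\|^2+2\|\Delta_R\|^2=o\big(\langle\Delta,d\rangle+t\big)=o\big(\langle\Delta,d\rangle\big),$$
because $\langle\Delta,d\rangle\ge\tau\varepsilon t\|d\|^2$. By Proposition 1(ii), the change in $\varphi_\varepsilon$ is at most $-(1-o(1))\tau\varepsilon t\|d\|^2$. ∎

The following is the algorithm of [12].

**Algorithm**

**0.** Choose $G$, $\gamma\in(0,1)$, positive sequences $\varepsilon_k\to0$, $\delta_k\to0$ and $\beta_k$, and $x^0\in X$. Put $k=1$.

**1.** (Inner iterations)

- **1a.** Put $i=0$ and $z^0=x^{k-1}$.
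- **1b.** If $\varphi_{\varepsilon_k}(z^i)\le\varepsilon_k\delta_k$, go to step 2.
- **1c.** Put $d^i=d_{\varepsilon_k}(z^i)$. Let $t_i$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$\varphi_{\varepsilon_k}(z^i+td^i)-\varphi_{\varepsilon_k}(z^i)\le-\beta_kt\|d^i\|^2 .$$
- **1d.** Put $z^{i+1}=z^i+t_id^i$, increase $i$ by one, and go to step 1b.

**2.** Put $x^k=z^i$, increase $k$ by one, and go to step 1.

**Theorem 5.** *Assume (A1)–(A3), that (P) has a solution, and that $\beta_k<\tau\varepsilon_k$ for all $k$. Then every line search and every inner loop is finite, and $x^k$ converges in norm to the solution $x^*$ of (P) characterized by (3).*

*Proof.* Fix $k$ and omit it from the notation. If the test in step 1b fails, then $d^i\ne0$, so the line search is finite by Proposition 4.

Suppose that the inner loop is infinite. Then $\varepsilon\delta<\varphi_\varepsilon(z^i)\le\|F_\varepsilon(z^i)\|\,\|d^i\|$ for all $i$, and Proposition 1(iii) gives $\inf_i\|d^i\|>0$. Since $\beta\sum_it_i\|d^i\|^2\le\varphi_\varepsilon(z^0)$, we obtain
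$$t_i\to0,\qquad\sum_i\|z^{i+1}-z^i\|<\infty .$$
Thus $z^i$ converges in norm to some $\bar z\in X$ with $d_\varepsilon(\bar z)\ne0$. The strict inequality of Proposition 4 holds at $\bar z$ for some $m$. By continuity it holds at $z^i$, with the same $m$, for all large $i$. Then $t_i\ge\gamma^m$, a contradiction.

So $x^k$ is well defined, and Proposition 1(i) gives $\|x^k-x_{\varepsilon_k}\|^2\le\delta_k/C_0\to0$.

It remains to recall Browder's argument [4] that $x_\varepsilon\to x^*$. Monotonicity gives $\langle F(x_\varepsilon),x_\varepsilon-x^*\rangle\ge0$, so $\langle M(x_\varepsilon),x_\varepsilon-x^*\rangle\le0$. Therefore
$$\tau\|x_\varepsilon-x^*\|^2\le\langle M(x^*),x^*-x_\varepsilon\rangle, \tag{6}$$
and $\{x_\varepsilon\}$ is bounded. We also have $\langle F_\varepsilon(x),x-x_\varepsilon\rangle\ge0$ for all $x\in X$. By Minty's lemma, every weak cluster point of $\{x_{\varepsilon_k}\}$ lies in $S$. By (3), the right side of (6) has nonpositive upper limit along $\{\varepsilon_k\}$. ∎

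We can now state the main result.

**Theorem 6.** *Let $H=\mathbb R^n$, $n\ge2$, $1\le p<\infty$ and $s>0$.*

*(i) If $(3s-1)p\ge3n-1$, every continuous map in $W^{s,p}_{\rm loc}(Y)$ is transversally regular. Hence the conclusion of Theorem 5 holds whenever (A1)–(A2) hold, $F,M\in W^{s,p}_{\rm loc}(Y)$, (P) has a solution, and $\beta_k<\tau\varepsilon_k$ for all $k$.*

*(ii) If $(3s-1)p<3n-1$, take $X=\mathbb R^n_+$ and $M=I$. For every choice of $G,\gamma,\{\varepsilon_k\},\{\delta_k\},\{\beta_k\}$ there are a continuous, strongly monotone $F\in W^{s,p}_{\rm loc}(\mathbb R^n)$ and a nonempty open set of starting points from which the algorithm never produces $x^1$.*

*Proof.* Part (ii) is Example 3.1 below. For (i), let $B$ be a continuous map in $W^{s,p}_{\rm loc}(Y)$. Lowering $s$, we may assume equality in (1). After multiplication by a cutoff function and a similarity of $\mathbb R^n$, we may also assume that $B\in W^{s,p}(\mathbb R^n)$, $x=0$ and $d=e_1$.

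The slices $B_\sigma=B(\sigma,\cdot)$ satisfy the standard estimate
$$\int_{\mathbb R}\|B_\sigma\|_{W^{s,p}(\mathbb R^{n-1})}^p\,d\sigma\le C\|B\|^p_{W^{s,p}(\mathbb R^n)} .$$
For integer $s$ this is Fubini's theorem. For $s=m+\theta$ with $0<\theta<1$, let $g$ be a derivative of order $m$. By the triangle inequality, $\|g(\cdot+w)-g\|_p^p$ is at most $2^p$ times the mean of $\|g(\cdot+h)-g\|_p^p$ over the ball $\|h-w/2\|\le\|w\|/4$. Integrating against $\|w\|^{-(n-1)-\theta p}$ over $w\perp e_1$ gives the estimate.

Put
$$\alpha=s-\frac{n-1}p=\frac13+\frac2{3p}.$$
The space $W^{s,p}(\mathbb R^{n-1})$ embeds continuously in $C^{0,\alpha}$. For $p>1$ we have $0<\alpha<1$, and this is the Morrey embedding [14, §2.7.1]. For $p=1$ we have $s=n$ and $\alpha=1$, and it follows from $W^{n-1,1}(\mathbb R^{n-1})\subset L^\infty$ [1, Theorem 4.12].

Since the slices are continuous, there is $A\in L^p(\mathbb R)$ with $\|B_\sigma(w)-B_\sigma(0)\|\le A(\sigma)\|w\|^\alpha$ for almost every $\sigma$ and all $w$. Finally,
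$$Ah^\alpha=(\eta^{1-p}A^ph)^{1/p}(\eta h^{1/3})^{1-1/p}\le\eta^{1-p}A^ph+\eta h^{1/3}.$$
This is (2) with $L=\eta^{1-p}A^p$. ∎

**Remark 7.** The operators covered need not have any Hölder regularity. Let
$$B(x)=\frac{x}{\|x\|\log^2(e+1/\|x\|)},\qquad B(0)=0 .$$
This is the continuous gradient of a convex radial function. Near $0$ its derivatives of order $j$ are $O(\|x\|^{-j}\log^{-2}(1/\|x\|))$, so $B\in W^{n,1}_{\rm loc}$. For a dense sequence $\{u_j\}$, the map $F=\sum_j2^{-j}B(\cdot-u_j)$ is continuous, monotone and in $W^{n,1}_{\rm loc}$. Monotonicity of its terms gives $\|F(u_j+h)-F(u_j)\|\ge2^{-j}\|B(h)\|$, so $F$ is Hölder continuous on no open set.

Theorem 5 also covers the form of the test problems in [12], a skew-symmetric linear map plus a diagonal map, with arbitrary continuous nondecreasing diagonal entries.

## 3 Examples and iteration counts

We first show that condition (1) cannot be weakened.

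**Example 3.1.** Let the parameters be given. Use an orthonormal eigenbasis of $G$ as coordinates, so that $\varepsilon_1G=\operatorname{diag}(q_1,\dots,q_n)$; the orthant $X=\mathbb R^n_+$ of Theorem 6(ii) is taken in these coordinates. Put $q=\max_jq_j$ and $\lambda=q+\beta_1+\varepsilon_1$. With $b,K>0$ to be chosen, define
$$f(x)=\frac34\Big[\big(x_1^6+(x_2^2+\dots+x_n^2)^2\big)^{1/4}-\frac{x_2}2\Big]^{4/3},\qquad F(x)=K\nabla f(x)+(q+\beta_1)x-be_1 .$$

*Regularity.* The fourth root is the $\ell^4$ norm of the pair of nonnegative convex functions $|x_1|^{3/2}$ and $\|(x_2,\dots,x_n)\|$. So the bracket is convex, and it is positive for $x\ne0$. Hence $f$ is convex, and smooth away from $0$.

Let $T=\operatorname{diag}(4,8,\dots,8)$. Then $f\circ T=16f$, so each partial derivative $g$ of $f$ satisfies $g\circ T=2^lg$ with $l\in\{1,2\}$. It follows that $f\in C^1$ and $\nabla f(0)=0$. Thus $F$ is continuous and strongly monotone.

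Take $\chi\in C_c^\infty$ equal to $1$ near $0$, and put $\psi=(\chi-\chi\circ T)g\in C_c^\infty$. Then
$$\chi g=\sum_{j\ge0}2^{-lj}\,\psi\circ T^j,\qquad\|\psi\circ T^j\|_{W^{s,p}}\le C\,2^{3sj-(3n-1)j/p}. \tag{7}$$
For integer $s$, the bound follows from the chain rule and $\det T=2^{3n-1}$. For other $s$ it follows by interpolation. The series converges in $W^{s,p}$ when $(3s-1)p<3n-1$. So the same $F$ belongs to $W^{s,p}_{\rm loc}$ for all such pairs.

*Failure at the origin.* Write $\varphi=\varphi_{\varepsilon_1}$. We have $d_{\varepsilon_1}(0)=(b/q_1)e_1$ and $\varphi(0)=b^2/(2q_1)$. Choose $b$ so that $\varphi(0)>\varepsilon_1\delta_1$. For $r>0$,
$$F_{\varepsilon_1}(re_1)=\big((\lambda+\tfrac32K)r-b\big)e_1-\tfrac12K\sqrt r\,e_2 .$$
Taking $y=(r+b/q_1)e_1+\frac{K\sqrt r}{2q_2}e_2$ in (4) gives
$$\varphi(re_1)\ge\varphi(0)+r\Big[\frac{K^2}{8q_2}-\frac{(\lambda+\frac32K)b}{q_1}\Big].$$
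Choose $K$ so that the bracket is positive. Every positive step from $0$ then increases $\varphi$, and the line search does not terminate.

*An open set of starting points.* Let $x=(R,\dots,R)$ with $R\to\infty$. Then $\partial_1f(x)\ge0$, and $\partial_jf(x)=O(\sqrt R)$ for $j\ge2$. So all components of $F_{\varepsilon_1}(x)-\varepsilon_1Gx$ are eventually positive, and $y_{\varepsilon_1}(x)=0$. Since $\langle\nabla f(x),x\rangle\ge0$, for large $R$ we also have
$$\varphi(x)\ge(\lambda-q/2)\|x\|^2-bR>\varphi(0)+\beta_1\|x\|^2 .$$
These strict inequalities persist near $x$. From every starting point near $x$, the unit step is accepted and $z^1=0$. This proves Theorem 6(ii). ∎

The series in (7) also bounds the modulus of continuity of $\chi g$ by $C\sum_j\min\{2^{-j},4^jh\}=O(h^{1/3})$. So the algorithm fails for this Hölder continuous operator, although it converges for the far rougher operator of Remark 7. The Hölder exponent alone therefore cannot explain Theorem 6.

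We now count the inner iterations within one outer iteration. Let $X=Y=H=\ell^2$, $M=I$ and $\varepsilon G=I$, so that
$$\varphi_\varepsilon=\tfrac12\|F_\varepsilon\|^2,\qquad d_\varepsilon=-F_\varepsilon .$$
Fix $0<\beta<\varepsilon$, $\gamma\in(0,1)$, $\nu\in(1/3,1)$ and $\Lambda>0$. Let $N(\delta)$ be the supremum of the number of inner iterations needed to reach $\varphi_\varepsilon\le\varepsilon\delta$. The supremum is over all monotone $F$ with $\|F(x)-F(y)\|\le\Lambda\|x-y\|^\nu$ on $H$, and all $z^0$ with $\varphi_\varepsilon(z^0)\le1/2$. Below, $c$ and $C$ are positive constants that depend only on $\varepsilon,\beta,\gamma,\nu,\Lambda$ and may change from line to line.

**Theorem 8.** *In this setting, put $\kappa=(1-\nu)/\min\{\nu,3\nu-1\}$. If $\nu\ne1/2$, then for all small $\delta$*
$$c\,\delta^{-\kappa}\le N(\delta)\le C\,\delta^{-\kappa}.$$
*If $\nu=1/2$, the same holds with an extra factor $\log^6(1/\delta)$ in the upper bound.*

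*Proof.* **Upper bound.** Consider an iterate $x$ with $d=d_\varepsilon(x)$ and $\rho=\|d\|\in(0,1]$. Define $\Delta$ and $a$ as in Lemma 2 with $B=F$, and now put $D=\|\Delta\|$. Rejection of a step $t$ means
$$\tfrac12\|\Delta(t)+\varepsilon td\|^2>a(t)+(\varepsilon-\beta)t\rho^2 .$$
For $t\le\bar t=\min\{1,1/(2\varepsilon),(\varepsilon-\beta)/\varepsilon^2\}$, this implies
$$D(t)^2>a(t)+(\varepsilon-\beta)t\rho^2 . \tag{8}$$

Lemma 2 with $u=t$ and $\sigma=\gamma t$ gives $D(\gamma t)\le\gamma D(t)+\Lambda h^\nu+ta(t)/h$ for all $h>0$. Take $h=(tD(t)^2)^{1/(1+\nu)}$ and put
$$S_j=\frac{D(\gamma^j)}{\gamma^j},\qquad\lambda=\frac{1-\nu}{1+\nu},\qquad\zeta=\frac{2\nu-1}{1+\nu}.$$
For every rejected step $\gamma^j\le\bar t$, (8) yields $S_{j+1}\le S_j+C\gamma^{j\zeta}S_j^{1-\lambda}$. By concavity, $S_{j+1}^\lambda\le S_j^\lambda+C\gamma^{j\zeta}$.

Let $j_0\ge0$ be the first index with $\gamma^{j_0}\le\bar t\rho^{(1-\nu)/\nu}$. The Hölder bound $D(t)\le\Lambda(t\rho)^\nu$ gives $S_{j_0}^\lambda\le C\gamma^{j_0\zeta}$. If all steps $1,\dots,\gamma^m$ are rejected and $m\ge j_0$, then
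$$S_m^\lambda\le C\sum_{j=j_0}^m\gamma^{j\zeta},\qquad\gamma^mS_m^2\ge(\varepsilon-\beta)\rho^2 .$$
There are three cases.

- If $\nu>1/2$, the first term of the sum dominates. Thus $S_m\le C\rho^{(2\nu-1)/\nu}$, and $\gamma^m\ge c\rho^{2\kappa}$.
- If $\nu<1/2$, the last term dominates. Thus $S_m\le C\gamma^{m(2\nu-1)/(1-\nu)}$, and again $\gamma^m\ge c\rho^{2\kappa}$.
- If $\nu=1/2$, then $S_m\le C(m+1)^3$, and $\gamma^m\ge c\rho^2/\log^6(e/\rho)$.

Also $\gamma^{j_0}\ge c\rho^{2\kappa}$. For $\nu\ne1/2$, the accepted step is therefore at least $c\varphi_\varepsilon(x)^\kappa$. An accepted step $t$ multiplies $\varphi_\varepsilon$ by at most $1-2\beta t$, so halving a value $\varphi$ takes at most $C\varphi^{-\kappa}$ steps. Summing over dyadic levels gives the upper bound. The case $\nu=1/2$ is the same with the logarithmic factor.

**Lower bound.** Examples 3.2 and 3.3 give, for all large $\Lambda'$ in a geometric progression, a monotone map $F$ with Hölder constant at most $C\Lambda'$. For this map there is a run in which $1/8\le\varphi_\varepsilon\le1/2$ during the first $c(\Lambda')^{2/\min\{\nu,3\nu-1\}}$ iterations.

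Replacing $F$ by $\rho F(\cdot/\rho)$ and $z^0$ by $\rho z^0$ multiplies the iterates by $\rho$, the gap values by $\rho^2$, and the Hölder constant by $\rho^{1-\nu}$. Take $\rho=3\sqrt{\varepsilon\delta}$ and the largest available $\Lambda'$ with $C\Lambda'\rho^{1-\nu}\le\Lambda$. The gap then exceeds $\varepsilon\delta$ for at least $c\delta^{-\kappa}$ iterations. ∎

Both examples use, for a closed convex set $Z$ with metric projection $\Pi_Z$, the map
$$W_Z(x)=\|x-\Pi_Zx\|^{\nu-1}(x-\Pi_Zx),$$
set equal to $0$ on $Z$. It is the gradient of the convex function $\operatorname{dist}(\cdot,Z)^{1+\nu}/(1+\nu)$. Since $I-\Pi_Z$ is nonexpansive, $W_Z$ is $\nu$-Hölder with a constant depending only on $\nu$. Moreover, $\langle W_Z(x),x-v\rangle\ge\operatorname{dist}(x,Z)^{1+\nu}$ for $v\in Z$.

**Example 3.2** ($\nu\ge1/2$). We work in a plane of $\ell^2$ and extend $F$ by composing it with the orthogonal projector onto that plane. Let $J$ be the rotation by a right angle and $Z_r$ the disc of radius $r$ centred at $0$. For large $\omega$, put $r=(\omega^2+\varepsilon^2)^{-1/2}$ and
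$$F=\omega J\,\Pi_{Z_{2r}}+\nu^{-1/2}\omega r^{1-\nu}W_{Z_r}.$$
Its Hölder constant is at most $C\omega r^{1-\nu}\le C\Lambda'$, where $\Lambda'=\omega^\nu$.

On $Z_{2r}$, the map $F$ is a sum of monotone maps. At radius $R>2r$, the symmetric part of its Jacobian in the polar frame is
$$\begin{pmatrix}g'(R)&-\omega r/R\\-\omega r/R&g(R)/R\end{pmatrix},\qquad g(R)=\nu^{-1/2}\omega r^{1-\nu}(R-r)_+^\nu .$$
This matrix is positive semidefinite because $R(R-r)^{2\nu-1}\ge r^{2\nu}$. Splitting any segment at the circle $R=2r$ shows that $F$ is monotone.

The quantity $\|F_\varepsilon(x)\|^2=(\varepsilon R+g(R))^2+\omega^2\min\{R,2r\}^2$ increases strictly with $R=\|x\|$. So a run started at $\|z^0\|=r$, where $\varphi_\varepsilon=1/2$, stays in $Z_r$. There, a step $t$ multiplies $\varphi_\varepsilon$ by
$$(1-t\varepsilon)^2+t^2\omega^2\ge(1+\varepsilon^2/\omega^2)^{-1}.$$
Hence $\varphi_\varepsilon(z^i)\ge1/8$ for all $i\le\omega^2/\varepsilon^2=(\Lambda')^{2/\nu}/\varepsilon^2$. ∎

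**Example 3.3** ($1/3<\nu<1/2$). Here the residuals have orthogonal increments, apart from a drift, as in the classical Wiener spiral. Let $e_0,e_1,\dots$ be an orthonormal basis and let $t=\gamma^m$ be small. Put
$$\Lambda'=t^{(1-3\nu)/2},\qquad\lambda=2\varepsilon+4,\qquad n=\lfloor1/(2\lambda t)\rfloor .$$
For $0\le i\le n$, define
$$g_i=(1-\lambda it)e_0+\sqrt t\,(e_1+\dots+e_i),\qquad v_i=-t\sum_{j<i}g_j .$$
Then $\|g_{i+1}\|^2-\|g_i\|^2\le-(\lambda-1)t$ and $1/2\le\|g_i\|\le1$. So the step $t$ from $v_i$ to $v_{i+1}$ passes the Armijo test, provided $F_\varepsilon(v_j)=g_j$ for all $j$. For $l\ge i$ we also have
$$\|g_l-g_i\|^2\le C(l-i)t,\qquad|\langle g_l-g_i,g_i\rangle|\le\lambda(l-i)t . \tag{9}$$

*Construction of $F$.* We use the following case of [3, Theorem 4.11]. Suppose that points $v_i$, vectors $b_i$ and numbers $f_i$ satisfy
$$f_l-f_i-\langle b_i,v_l-v_i\rangle\ge L^{-1/\nu}\|b_l-b_i\|^{1+1/\nu}\qquad\forall i,l. \tag{10}$$
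Then there is a differentiable convex $f$ on $H$ with $\nabla f(v_i)=b_i$, whose gradient is $\nu$-Hölder with constant at most $C_\nu L$.

Put $b_i=g_i-\varepsilon v_i$. For $j,k<n$,
$$\langle b_{k+1}-b_k,v_{j+1}-v_j\rangle=t^2\big[\lambda(1-\lambda jt)-\mathbf 1_{k<j}-\varepsilon\langle g_k,g_j\rangle\big]\ge t^2 .$$
Define $f_0=0$ and $f_{j+1}=f_j+\frac12\langle b_j+b_{j+1},v_{j+1}-v_j\rangle$. Summing the last inequality shows that the left side of (10) is at least $\vartheta^2/2$, where $\vartheta=|l-i|t$. For $l\ne i$ we have $\vartheta\ge t$, so (9) and $3\nu>1$ give
$$\|b_l-b_i\|^{1+1/\nu}\le C\vartheta^{(1+\nu)/(2\nu)}\le C\vartheta^2(\Lambda')^{1/\nu}.$$
Thus (10) holds with $L=C\Lambda'$. Let $f$ be the resulting function, let $Z=\operatorname{conv}\{v_0,\dots,v_n\}$, and set
$$F=\nabla f+K\Lambda'W_Z .$$
This map is monotone and $F_\varepsilon(v_i)=g_i$. We will choose $K$ independently of $t$. Until then, $c$ and $C$ do not depend on $K$.

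*Longer steps are rejected.* Let $n/4\le i\le n/2$, $t/\gamma\le\sigma\le1$ and $z=v_i-\sigma g_i$. We claim that $\|F_\varepsilon(z)\|>\|g_i\|$.

Put $r=\sigma/t$ and $u_k(x)=-t^{-3/2}\langle x,e_k\rangle$ for $k\ge1$. Since $u_k(v_l)=(l-k)_+$, we have $u_k-u_{k'}\le k'-k$ on $Z$ for $k<k'$. On the other hand, $u_k(z)=i-k+r$ for $k\le i$, and $u_k(z)=0$ for $k>i$. For $v\in Z$ and $0\le j<i$, it follows that
$$(u_{i-j}-u_{i+1+j})(z-v)\ge r-1-j .$$
As $r-1\ge(1-\gamma)r$ and $i\ge c/t\ge cr$, at least $cr$ of these disjoint pairs of coordinates have difference at least $cr$. Hence $\operatorname{dist}(z,Z)^2\ge ct^3r^3=c\sigma^3$. Monotonicity of $\nabla f+\varepsilon I$ now gives, for every $l\le n$,
$$\langle F_\varepsilon(z)-g_l,z-v_l\rangle\ge K\Lambda'\operatorname{dist}(z,Z)^{1+\nu}\ge cK\sigma^2r^{(3\nu-1)/2}\ge cK\sigma^2 . \tag{11}$$

Put $E=F_\varepsilon(z)-g_i$ and $\xi=-\langle E,g_i\rangle$. Taking $l=i$ in (11) yields $\|E\|\ge\xi\ge cK\sigma$. If $\sigma\ge1/(24\lambda)$ and $K$ is large, then $\|E\|>2$, and the claim follows.

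Otherwise take $l=i+\lceil2r\rceil$, which is at most $n$. By (9), $z-v_l=\sigma'g_i+O(\sigma^{3/2})$ with $\sigma'\in[\sigma,2\sigma]$. Inserting this in (11) and using (9) again gives
$$\xi\le C(\sqrt\sigma\,\|E\|+\sigma).$$
Since $\xi\ge cK\sigma$, for large $K$ we obtain $\|E\|^2\ge c\xi^2/\sigma\ge cK\xi>2\xi$. Therefore $\|F_\varepsilon(z)\|^2-\|g_i\|^2=\|E\|^2-2\xi>0$, as claimed.

With $K$ so fixed, $F$ has Hölder constant at most $C\Lambda'$. The run started at $v_{\lceil n/4\rceil}$ visits in turn all $v_i$ with $n/4\le i\le n/2$. It makes at least $c/t=c(\Lambda')^{2/(3\nu-1)}$ iterations with $1/8\le\varphi_\varepsilon\le1/2$. ∎

## 4 Conclusions

For solvable monotone VIs satisfying (A1)–(A3), the algorithm of [12] converges strongly under its original parameter rule $\beta_k<\tau\varepsilon_k$. For continuous data in $\mathbb R^n$, $n\ge2$, membership in $W^{s,p}_{\rm loc}$ with $1\le p<\infty$ guarantees this convergence exactly when $(3s-1)p\ge3n-1$. For the Hölder equations of Theorem 8, we found the exact exponent of the number of inner iterations, which changes form at $\nu=1/2$. We have not determined whether the logarithmic factor at $\nu=1/2$ is necessary, nor the exact exponent in the presence of constraints.
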